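\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{Four Features and One Spare Equation: The Exact Track Condition for Generic Sonar-Only Odometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a 2D forward-looking sonar can recover its six-degree-of-freedom trajectory from feature tracks alone, with no map and no initial poses. We settle this question for videos of any length in which each feature is tracked through consecutive frames. Noise-free distances and azimuths determine almost every trajectory and scene, up to a mirror image, if and only if consecutive frames share at least four features and every window of frames has one more equation than it needs. The condition can be checked in one pass. When it fails, a set of configurations of positive measure is ambiguous, however narrow the field of view. When it holds, the noise-free data almost surely reveal whether a track has jumped to clutter or to an otherwise untracked feature. Moreover, a search over elevations followed by one Gauss-Newton step attains the Cram\'er-Rao bound as the noise tends to zero. The search is linear in the number of frames, but exponential in the number of features per frame.
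\end{abstract}

\section{Introduction}

A 2D forward-looking sonar (FLS) reports the distance and azimuth of a point, but not its elevation. If the points are known, finding the sonar pose is the acoustic-n-point (AnP) problem~\cite{wang}. Sheng \textit{et al.}~\cite{bestanp} solved it in closed form by noting that distances fix the translation, after which azimuths fix the rotation. They alternated this solver with triangulation to obtain an odometry, and they named operation in unknown environments and the supply of correspondences as the tasks ahead.

That odometry takes its first poses from another source, and every later frame must see at least five points that are already mapped. Reliable sonar features are scarce, so it matters whether these are limits of the method or of the sensor. The underlying question is \emph{which patterns of feature tracks determine the trajectory at all}. Comparing the total numbers of equations and unknowns does not answer it. A surplus in one part of a video need not help in another, and a locally determined system can have several solutions. We know of no earlier necessary and sufficient condition.

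This letter gives one, for generic motions and scenes and for tracks without interruptions or loop closures. Its contributions are the following.
\begin{itemize}
\item \textbf{An exact condition for uniqueness.} We characterize the track patterns for which noise-free data determine the trajectory and the map up to a mirror image. Sufficiency uses no knowledge of the field of view, and necessity holds for every field of view. Two new features per frame, each followed for three frames, are enough if the two ends of the video have a few more.
\item \textbf{Observability and verification.} When consecutive frames share four features, the same count decides whether the Fisher information is generically nonsingular. Patterns that give uniqueness also expose false matches to clutter or to otherwise untracked features.
\item \textbf{Optimal estimation down to the threshold.} For every pattern that satisfies the condition, we give an estimator that needs no initial pose and attains the Cram\'er-Rao lower bound (CRLB) in the small-noise limit. It establishes attainability and is not a real-time method.
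\end{itemize}

\section{Related Works}

\subsection{Solvability for Cameras and Frameworks}

For cameras, uniqueness and minimal problems have been studied in a small number of views~\cite{holt,duff}. With many views, solvability is usually posed for a graph of pairwise relations that have already been estimated~\cite{ozyesil,trager,arrigoni}. In our setting no pair of frames need be solvable by itself. Martinelli~\cite{martinelli} treats the observability of a moving camera that sees a few features.

The closest mathematics is the global rigidity of frameworks. Hendrickson~\cite{hendrickson} showed that generic uniqueness requires redundant constraints and the absence of partial reflections. For generic body-bar frameworks, redundancy is also sufficient~\cite{cjw}. Our condition has the same two ingredients. These theorems do not apply directly, because a track couples many poses and sonar constraints are in special position. From this literature we borrow the use of transcendence degree, and the observation that a second realization of a generic rigid framework is itself generic~\cite{connelly,jjs}.

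\subsection{Sonar Pose and Motion Estimation}

Negahdaripour studied motion estimation from FLS feature tracks~\cite{neg13} and triangulation from known poses~\cite{neg20}. Huang and Kaess introduced acoustic structure from motion, counted its equations and examined degenerate motions~\cite{huang15}. They later treated data association~\cite{huang16}, and Westman \textit{et al.}~\cite{westman} handled under-constrained landmarks. Recent sonar-only systems estimate planar motion~\cite{isopot,solslam}. These works do not characterize the track patterns that give a unique 3D trajectory. The separation of distances from azimuths in~\cite{bestanp} is used repeatedly in our proofs.

\section{Problem Formulation}

\subsection{Ideal Measurement Model}

A point off the vertical axis of the sonar has coordinates
\begin{equation}\label{polar}
\bm q=\begin{bmatrix}x\\y\\z\end{bmatrix}
=d\begin{bmatrix}\cos\phi\cos\theta\\ \cos\phi\sin\theta\\ \sin\phi\end{bmatrix},
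\qquad |\phi|<\frac{\pi}{2}.
\end{equation}
The sonar measures $(d,\theta)$, which confines the point to an \emph{arc} parametrized by $\phi$. A \emph{field of view} is a nonempty set
\[
\Omega=\{d_{\min}<d<d_{\max},\ |\theta|<\theta_{\max},\ |\phi|<\phi_{\max}\},
\]
with $d_{\min}>0$ and $\theta_{\max},\phi_{\max}<\pi/2$.

\subsection{Problem Formulation}

A video has $m\ge2$ frames and $N$ features. Each feature is observed in an interval of at least two consecutive frames, called its \emph{track}. The list of tracks is the \emph{pattern}. We call the pair of frames $(j,j+1)$ \emph{gap} $j$. Let $F_j$ be the set of features seen in both frames of gap $j$, and let $C_j=F_{j-1}\cap F_j$, with $C_1=C_m=\emptyset$. Put
\[
n_j=|F_j|,\qquad c_j=|C_j|.
\]
Thus $n_j$ tracks cross gap $j$, and $c_j$ tracks pass through frame $j$.

A \emph{configuration} $X$ consists of relative motions $g_j=(\bm R_j,\bm t_j)\in{\rm SE}(3)$ and the coordinates $\bm q_{ij}$ of each feature $i$ in the frames $j$ of its track, subject to
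\[
\bm q_{ij}=g_j\bm q_{i,j+1}=\bm R_j\bm q_{i,j+1}+\bm t_j\qquad(i\in F_j).
\]
Configurations form a manifold of dimension $D=6(m-1)+3N$. The \emph{data} of $X$ are all the pairs $(d_{ij},\theta_{ij})$. A \emph{solution} is a configuration with the same data, and it is \emph{admissible} if all its $\bm q_{ij}$ lie in $\Omega$.

Let $\bm Z=\diag(1,1,-1)$. The mirror image $\bar X$, with motions $\bm Zg_j\bm Z$ and coordinates $\bm Z\bm q_{ij}$, is always a solution. We ask when $X$ and $\bar X$ are the only ones.

\section{The Track Condition}

\subsection{Unique Solvability}

For a window of frames $[a,b]$, $1\le a\le b\le m$, define the \emph{excess}
\begin{equation}\label{excess}
E(a,b)=\sum_{j=a}^{b}c_j+\sum_{j=a}^{b-1}(n_j-6).
\end{equation}
To interpret it for $a<b$, let $X[a,b]$ consist of the motions in gaps $a,\dots,b-1$ and the coordinates, in frames $a,\dots,b$, of the features crossing these gaps. The \emph{window system} prescribes their measurements, together with the elevations of $C_a$ in frame $a$ and of $C_b$ in frame $b$. It involves
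\[
K=\sum_{a\le j<b}n_j-\sum_{a<j<b}c_j
\]
features. It has $6(b-a)+3K$ unknowns and $2(K+\sum_{a\le j<b}n_j)+c_a+c_b$ equations, and the difference is $E(a,b)$. Any solution of the window system leaves the boundary coordinates unchanged, so it can be pasted into $X$ to give a solution for the whole video.

\begin{definition}[Track condition]
A pattern satisfies the track condition if $n_j\ge4$ for every gap, and $E(a,b)\ge1$ for every window other than $[1,1]$ and $[m,m]$.
\end{definition}

One-frame windows require $c_j\ge1$ for $1<j<m$.

\begin{theorem}\label{thm:main}
(a) If the pattern satisfies the track condition, then for almost every configuration $X$ the only solutions are $X$ and $\bar X$.

(b) If it does not, then for every field of view there is a set of admissible configurations $X$, of positive measure, that have an admissible solution whose trajectory differs from those of $X$ and $\bar X$.
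\end{theorem}

The two parts are proved in Appendices~\ref{app:suff} and~\ref{app:nec}. For (a), we carry a hypothetical second solution along the video and count its remaining degrees of freedom. The main work is to show that no coincidence between the two solutions makes the equations dependent. For (b), the delicate case is $E(a,b)=0$. There we construct two solutions under planar motion and show that the ambiguity survives every small perturbation of the configuration.

Algorithm~\ref{alg} checks the condition in $O(m)$ steps from the counts. After its third line, $e=\min_{a\le j}E(a,j+1)$.

\begin{algorithm}[t]
\caption{Checking the Track Condition}\label{alg}
\begin{algorithmic}[1]
\STATE $e\leftarrow0$
\FOR{$j=1,\dots,m-1$}
\STATE $e\leftarrow e+n_j-6+c_{j+1}$
\STATE Reject if $n_j<4$, or $e<1$, or $c_{j+1}=0$ with $j+1<m$.
\STATE $e\leftarrow\min(e,c_{j+1})$
\ENDFOR
\STATE Accept.
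\end{algorithmic}
\end{algorithm}

\subsection{Finite Solvability}

Without the spare equation, one obtains local uniqueness.

\begin{theorem}\label{thm:local}
Suppose $n_j\ge4$ for every gap. If $E(a,b)\ge0$ for every window, then at almost every configuration the Jacobian of the data has rank $D$ and there are finitely many solutions. Otherwise, almost every configuration lies on a continuum of solutions.
\end{theorem}

The proof is in Appendix~\ref{app:local}. Under Gaussian noise, rank $D$ means that the Fisher information is nonsingular.

\subsection{Verification of Feature Associations}

The spare equation also tests the tracks themselves. Suppose that each reported track in fact consists of consecutive pieces, possibly single observations, and that all the pieces come from distinct points. A track with more than one piece is \emph{false}. This covers clutter and jumps to untracked features, but not two tracks that exchange their features.

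\begin{theorem}\label{thm:assoc}
Suppose the reported pattern satisfies the track condition and at least one track is false. For almost every motion and position of the underlying points, no configuration with the reported pattern reproduces the noise-free data.
\end{theorem}

The proof is in Appendix~\ref{app:assoc}.

\subsection{Initial Estimator and Gauss-Newton Refinement}

As in~\cite{bestanp}, let $d_{ij}$ and $\tan\theta_{ij}$ carry independent Gaussian noise. We take its standard deviations to be $\sigma\kappa_d$ and $\sigma\kappa_\theta$, assumed known. We also follow the plan of~\cite{bestanp} of refining an initial estimate by one Gauss-Newton (GN) step.

Given trial elevations $\bm\phi=(\phi_{ij})$, form points $\bm q_{ij}$ from the measurements by~\eqref{polar}. Let $\bm r(\bm\phi)$ collect the residuals
\[
\|\bm q_{ij}-\bm q_{kj}\|^2-\|\bm q_{i,j+1}-\bm q_{k,j+1}\|^2,\qquad i,k\in F_j .
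\]
The estimator has three steps.
\begin{enumerate}
\item Minimize $\|\bm r\|^2$ over a grid of mesh $\sigma$ in $[-\phi_{\max},\phi_{\max}]$ for each elevation.
\item For $j=1,\dots,m-1$, align the two point sets of gap $j$ by the least-squares isometry. If it reverses orientation, negate the elevations in frame $j+1$ and align again. Take the position of each feature from its first frame.
\item Apply one GN step to the weighted measurement residuals.
\end{enumerate}
The cost in step 1 couples only consecutive frames. With at most $L$ features per frame and $L$ fixed, dynamic programming minimizes it in $O(m\sigma^{-2L})$ operations.

\begin{theorem}\label{thm:est}
Fix a pattern satisfying the track condition. For almost every admissible $X$, the estimate $\hat X$, replaced by its mirror image if that is closer to $X$, satisfies
\[
(\hat X-X)/\sigma\ \Rightarrow\ \mathcal N\big(\bm 0,(\bm J^\top\bm J)^{-1}\big)\qquad(\sigma\to0)
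\]
in local coordinates. Here $\bm J$ is the Jacobian of $(d_{ij}/\kappa_d,\tan\theta_{ij}/\kappa_\theta)$, so $\sigma^2(\bm J^\top\bm J)^{-1}$ is the CRLB.
\end{theorem}

The proof is in Appendix~\ref{app:est}.

\section{Consequences for Odometry}

We report no experiments. The following statements come from evaluating~\eqref{excess}. ``Uniquely solvable'' refers to the conclusion of Theorem~\ref{thm:main}(a).

\subsubsection{\textbf{A target that stays in view}}
Suppose all $N$ features are seen in all frames, as in the pool trajectories of~\cite{bestanp}. The video is uniquely solvable exactly when $m=2$ and $N\ge7$, or $m=3$ and $N\ge5$, or $m\ge4$ and $N\ge4$.

\subsubsection{\textbf{Odometry without delay}}
Every initial segment of a video is uniquely solvable if and only if
\[
n_j\ge4,\qquad n_j+c_j\ge7\qquad(1\le j<m)
\]
and $c_j\ge1$ for $1<j<m$. Necessity follows by considering the last gap of each segment. Sufficiency follows by grouping the terms of~\eqref{excess} as $n_j+c_j-6$. In particular, a single mapped point is enough if five new features accompany it.

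\subsubsection{\textbf{A video that is only solvable as a whole}}
Let $m\ge3$, and start two three-frame tracks in each of the frames $1,\dots,m-2$. Add two-frame tracks so that $n_1=5$ and $n_{m-1}=6$. All other gaps have $n_j=4$, and all interior frames have $c_j=2$. The track condition holds, with $E(1,m)=1$. Yet no shorter run of consecutive frames is uniquely solvable by itself. The data therefore determine an arbitrarily long trajectory that contains no uniquely solvable segment from which to initialize.

\section{Conclusion and Future Work}

For uninterrupted tracks, generic unique solvability of sonar-only odometry is decided by the counts $n_j$ and $c_j$ alone. Four shared features per gap and one spare equation per window are necessary and sufficient. The theorems say nothing about special motions, such as exactly planar ones, or about how the CRLB grows along a long video. These questions, together with loop closures and a fast solver near the threshold, remain for future work.

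\appendices

\section{Lemmas on a Single Gap}\label{app:gap}

In algebraic arguments we represent a measurement by the rational functions $(\|\bm q\|^2,y/x)$. Write $\td(A\,|\,B)$ for the transcendence degree of $\Q(A,B)$ over $\Q(B)$. A configuration is \emph{generic} if $\td(X)=D$. Almost every configuration is generic, and its parts are then generic too. We use two standard facts. The first is the chain rule
\[
\td(A,B\,|\,C)=\td(A\,|\,C)+\td(B\,|\,A,C).
\]
The second is that, at a generic point, the transcendence degree of a family of rational functions equals the rank of their differentials.

In Appendices~\ref{app:gap}--\ref{app:suff}, $X$ and $X'$ are configurations with the same data, each of them generic. Gap $j$ is \emph{good} if $g_j'\in\{g_j,\bm Zg_j\bm Z\}$, and \emph{bad} otherwise. Every statement also holds with time reversed.

Within one gap, write $g=(\bm R,\bm t)$, and let $\bm q,\bm q^+$ be the coordinates of a feature in the first and second frames. Put $u=\|\bm q\|^2$, $v=\|\bm q^+\|^2$, $\tau=y/x$ and $\bm\eta=(\tau,-1,0)$, and define $\bm\eta^+$ likewise. The triangulation equations
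\begin{equation}\label{tri}
\begin{gathered}
\bm\eta\cdot\bm q=0,\qquad \bm R\bm\eta^+\cdot(\bm q-\bm t)=0,\\
2\bm t\cdot\bm q=u-v+\|\bm t\|^2
\end{gathered}
\end{equation}
are linear in $\bm q$ and generically nonsingular. So $\bm q'$ is a rational function of $g'$ and the data. In a good gap, either $\bm q'=\bm q$ for all features or $\bm q'=\bm Z\bm q$ for all features, in both frames.

A motion is \emph{planar} if it is a rotation about the vertical axis followed by a horizontal translation. A \emph{twist} is an infinitesimal rigid motion.

\begin{lemma}\label{lem:rank}
Fix the first-frame coordinates of $c\le3$ generic features. Their $2c$ measurements in the second frame have independent differentials at generic $g$. If $c\le2$, independence persists after adding either
\begin{enumerate}
\item[(i)] the height $z^+$ of one of these features, or
\item[(ii)] the two first-frame measurements of another generic feature whose second-frame coordinates are fixed.
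\end{enumerate}
The same holds if $g$ is generic among planar motions.
\end{lemma}

\begin{proof}
It suffices to check independence at the identity motion. Under a twist $\dot{\bm q}=\bm\omega\times\bm q+\bm v$ we have $\dot d=\bm q\cdot\bm v/d$. When $\bm v=\bm0$, we have $\dot\theta=\bm\nu(\bm q)\cdot\bm\omega$, where
\begin{equation}\label{nu}
\bm\nu(\bm q)=(-\tan\phi\cos\theta,\ -\tan\phi\sin\theta,\ 1).
\end{equation}
Three stationary distances force $\bm v=\bm0$, and three stationary azimuths then force $\bm\omega=\bm0$. This proves the first claim. At the identity, (ii) is the first claim for $c+1$ features.

In (i), three of the functions hold one feature $\bm q_1$ fixed. Rotations about $\bm q_1$ give a second feature $\bm q_2$ any velocity in $(\bm q_2-\bm q_1)^\perp$. This plane does not contain the tangent of its arc, so its two measurements are independent there.
\end{proof}

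Let $\Gamma$ be the group of the four matrices $\diag(\epsilon,\epsilon,\epsilon')$ with $\epsilon,\epsilon'=\pm1$.

\begin{lemma}\label{lem:orth}
Let $\bm V\in{\rm O}(3)$.
\begin{enumerate}
\item[(i)] If $\bm e_3\cdot(\bm q\times\bm V\bm q)$ vanishes on a plane that misses the origin, then $\bm V\in\Gamma$.
\item[(ii)] Let $\bm q_1,\dots,\bm q_4$ be generic, and let $\bm q_k'=\pm\bm V\bm q_k$ have the same azimuth as $\bm q_k$, the sign depending on $k$. Then $\bm q_k'=\bm q_k$ for all $k$, or $\bm q_k'=\bm Z\bm q_k$ for all $k$.
\item[(iii)] In a bad gap, no four features have the same mutual distances in $X$ and $X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By homogeneity the quadratic form vanishes identically. The first two coordinates of $\bm V\bm q$ are then a constant multiple of $(x,y)$, and orthogonality gives the claim.

(ii) If $\bm V\notin\Gamma$, each $\bm q_k$ satisfies a nontrivial equation over $\Q(\bm V)$. Then $\td(\bm q_1,\dots,\bm q_4)\le3+4\cdot2<12$, a contradiction. So $\bm V\in\Gamma$, and equality of azimuths fixes all the signs.

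(iii) Otherwise, since their distances to the sonar also agree, the two quadruples are related in each frame by an orthogonal map. By (ii), $g'=\gamma g\gamma^+$ with $\gamma,\gamma^+\in\{\bm I,\bm Z\}$. Determinants give $\gamma=\gamma^+$, so the gap is good.
\end{proof}

\begin{lemma}\label{lem:one}
In a bad gap, every feature satisfies $\td(\bm q,\bm q'\,|\,g,g')\le2$.
\end{lemma}

\begin{proof}
Let $\mathbb K=\Q(g,g')$. By~\eqref{tri}, $\bm q'$ has entries in $\mathbb K(\bm q)$. We assume that $\bm q$ is generic over $\mathbb K$ and show that the gap is good.

The Gram determinant of $\bm\eta,\bm t,\bm q$ shows that $((\bm\eta\times\bm t)\cdot\bm q)^2$ equals
\[
\Delta_g=u\|\bm\eta\times\bm t\|^2-\tfrac14\|\bm\eta\|^2(u-v+\|\bm t\|^2)^2 .
\]
The products of $\bm q$ with $\bm\eta$, $\bm t$ and $\bm\eta\times\bm t$ determine $\bm q$. Hence $\mathbb K(\bm q)=\mathbb K(u,v,\tau)(\sqrt{\Delta_g})$, and $u,v,\tau$ are algebraically independent over $\mathbb K$. The same identity for $X'$ shows that $\Delta_{g'}$ is a square in $\mathbb K(\bm q)$.

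Both $\Delta_g$ and $\Delta_{g'}$ are quadratics in $v$ with distinct roots, so neither is a square in $\mathbb K(u,v,\tau)$. Their ratio is therefore a square in that field. They have the same leading coefficient, so they are equal. Comparing coefficients gives $\|\bm t'\|=\|\bm t\|$ and $(\bm\eta\cdot\bm t')^2=(\bm\eta\cdot\bm t)^2$ identically in $\tau$. Thus $\bm t'=\gamma\bm t$ for some $\gamma\in\Gamma$.

The points $\gamma\bm q'$ and $\bm q$ lie in $\bm\eta^\perp$ and have the same norm and the same product with $\bm t$. So $\gamma\bm q'=\bm S\bm q$, where $\bm S$ is the identity or the reflection with normal $\bm\eta\times\bm t$. Since $\bm S\bm t=\bm t$,
\[
(\bm q^+)'=\bm V\bm q^+,\qquad \bm V=\bm R'^\top\gamma\bm S\bm R .
\]
Over $\mathbb K(\tau)$, the point $\bm q^+$ is generic in a plane that misses the origin. Lemma~\ref{lem:orth}(i) gives $\bm V\in\Gamma$, so $\bm S$ has entries in $\mathbb K$. This excludes the reflection, whose normal direction depends on $\tau$.

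Hence $\bm q'=\gamma\bm q$ and $g'=\gamma g\bm V$. Equality of azimuths gives $\gamma,\bm V\in\{\bm I,\bm Z\}$, and determinants give $\gamma=\bm V$.
\end{proof}

\begin{lemma}\label{lem:four}
In a bad gap, let $s$ and $s'$ be the first-frame coordinates of four features in $X$ and $X'$. Then $\td(g,g'\,|\,s,s')\le4$.
\end{lemma}

\begin{proof}
\emph{Translation.} We have $\|\bm q_k-\bm t\|^2=\|\bm q_k'-\bm t'\|^2$ for $k=1,\dots,4$. The differences of these equations give $\bm t'=A(\bm t)$, with $A$ affine over $\Q(s,s')$. If $\bm t$ were generic over that field, the four equations would be identities in $\bm t$. Substituting $\bm t=\bm q_l$ would give $A(\bm q_l)=\bm q_l'$ and equal mutual distances, contrary to Lemma~\ref{lem:orth}(iii). So $\td(\bm t,\bm t'\,|\,s,s')\le2$.

\emph{Rotation.} By Lemma~\ref{lem:rank}, $g'$ is algebraic over $\Q(s,s',g)$. It remains to show that $\bm R$ is not generic over $\Q(s,s',\bm t,\bm t')$. Suppose that it is. Put $\bm y_k=\bm q_k-\bm t$ and $\bm y_k'=\bm q_k'-\bm t'$. Let $\Sigma(\bm y)\subset\mathbb P^3(\mathbb C)$ be the closure of the set of points with coordinates
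\[
\zeta_k=\frac{\bm w\cdot\bm y_k}{\tilde{\bm w}\cdot\bm y_k},\qquad \bm w\cdot\bm w=\tilde{\bm w}\cdot\tilde{\bm w}=0 ,
\]
where $\bm w,\tilde{\bm w}\in\mathbb C^3$ and the product is bilinear. The choice $\bm w=\bm R(1,{\rm i},0)^\top$, $\tilde{\bm w}=\bar{\bm w}$ gives $\zeta_k=e^{2{\rm i}\theta_k^+}$. This is a generic point of the irreducible variety $\Sigma(\bm y)$, and it also lies in $\Sigma(\bm y')$. Hence $\Sigma(\bm y)\subseteq\Sigma(\bm y')$.

We determine the points of $\Sigma(\bm y)$ with $\zeta_1=0$ and $\zeta_2\zeta_3\zeta_4\ne0$. Approach such a point with unit vectors converging to $\bm w,\tilde{\bm w}$. A nonzero isotropic vector is orthogonal to at most one of the real vectors $\bm y_k$. So one of the ratios $\zeta_2,\zeta_3,\zeta_4$ stays bounded. As they have comparable sizes, all three do, and $\zeta_1\to0$. It follows that $\bm w\cdot\bm y_1=0$, and then that $\bm w\cdot\bm y_k$ and $\tilde{\bm w}\cdot\bm y_k$ are nonzero for $k\ge2$.

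There are two such $\bm w$ up to scale. For each, as $\tilde{\bm w}$ varies, $(\zeta_2^{-1}:\zeta_3^{-1}:\zeta_4^{-1})$ traces a dense part of a diagonal rescaling of the smooth conic $\bm x^\top\bm G^{-1}\bm x=0$. Here $\bm G$ is the Gram matrix of $\bm y_2,\bm y_3,\bm y_4$. The same description applies to $\bm y'$.

The inclusion therefore gives $\bm G'=\bm\Lambda\bm G\bm\Lambda$ for a complex diagonal $\bm\Lambda$. Since $\|\bm y_k'\|=\|\bm y_k\|$, its diagonal entries are $\pm1$. This holds for every triple of features. So the ratios $(\bm y_k'\cdot\bm y_l')/(\bm y_k\cdot\bm y_l)$ are signs whose product around each triangle is $1$, and they can be written as $\epsilon_k\epsilon_l$. Thus $\bm y_k'=\epsilon_k\bm U\bm y_k$ with $\bm U$ orthogonal. Lemma~\ref{lem:orth}(ii), applied in the second frame, makes the two quadruples congruent. This contradicts Lemma~\ref{lem:orth}(iii).
\end{proof}

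The last lemma handles one exceptional window.

\begin{lemma}\label{lem:exc}
Let a bad gap $a$ have exactly four features, and suppose that one of them has $\bm q'=\bm q$ in the first frame. Let $s,s'$ be the second-frame coordinates of features $1,2,3$, and put
\[
\ell=\td(X[a,a+1]\,|\,s,s'),\qquad \rho=\td(s'\,|\,s).
\]
Then $\ell\le8$, and $\ell=8$ implies $\rho=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}, $g'$ is algebraic over $\Q(s,s',g)$. Lemma~\ref{lem:one} for feature 4 then gives $\ell\le6+2$. Suppose $\ell=8$. Then $g$ is generic over $\Q(s,s')$, and $\td(\bm q_4^+\,|\,g,g')=2$.

\emph{Case 1: $\bm q_4'=\bm q_4$.} Write $g'^{-1}g=(\bm U,\bm v)$. The points $\bm x=\bm q_4^+$ and $\bm U\bm x+\bm v$ have the same measurement. If $\bm v\neq\bm0$, equality of distances puts $\bm x$ on the plane $2\bm v\cdot\bm U\bm x+\|\bm v\|^2=0$, and $\bm x$ is generic in it over $\Q(g,g')$. On this plane $\bm U\bm x+\bm v=\bm H\bm U\bm x$, where $\bm H$ is the reflection with normal $\bm v$. So $\bm H\bm U\in\Gamma$ by Lemma~\ref{lem:orth}(i).

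Whether or not $\bm v=\bm0$, we obtain $\td(g'\,|\,g)\le3$. Applying Lemma~\ref{lem:one} to features $1,2,3$ gives
\[
9+\rho+6=\td(s,s',g)\le6+3+3\cdot2 ,
\]
so $\rho=0$.

\emph{Case 2: $\bm q_1'=\bm q_1$, after relabeling.} Every derivation of $\Q(s,s',g)$ over $\Q(s,s')$ extends to $g'$. Take those that rotate the first frame about its center, so that $\dot{\bm q}_k=\bm\omega\times\bm q_k$ for $k=1,2,3$. The primed points move by some twist. Their three distances are stationary, so this twist is also a rotation $\bm\omega'$ about the center.

Since $\bm q_1'=\bm q_1$, we have $\bm\omega'=\bm\omega+(\bm\lambda\cdot\bm\omega)\bm q_1$ for some vector $\bm\lambda$. Equality of the azimuth rates gives
\[
\bm\nu(\bm q_k)-\bm\nu(\bm q_k')=\big(\bm\nu(\bm q_k')\cdot\bm q_1'\big)\,\bm\lambda,\qquad k=2,3 .
\]
The scalar factors are nonzero because $X'$ is generic. By~\eqref{nu}, the left side is a multiple of $(\cos\theta_k,\sin\theta_k,0)$. These two directions are not parallel, so $\bm\lambda=\bm0$ and $\bm q_k'=\bm q_k$.

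The triangles $s$ and $s'$ therefore have the same side lengths and the same measurements. These nine functions are independent at $s'$, by Lemma~\ref{lem:rank}. Hence $\rho=0$.
\end{proof}

\section{Counting Along the Video}\label{app:count}

Call frame $j$ \emph{anchored} if $\bm q_{ij}'$ is algebraic over $\Q(\bm q_{ij})$ for each $i\in C_j$. Frames $1$ and $m$ are anchored, as are both frames of a good gap. Thus a maximal run of bad gaps has anchored end frames.

\begin{lemma}\label{lem:count}
Assume that all excesses are nonnegative. Let $a<k$, let frame $a$ be anchored, and let gaps $a,\dots,k-1$ be bad. Then
\[
\delta_k:=\td\big(X'[a,k]\,\big|\,X[a,k]\big)\le c_k-E(a,k).
\]
The bound improves by one if, in addition, frame $k$ is anchored, $c_k\ge1$ and $c_{k-1}\le2$.
\end{lemma}

\begin{proof}
Let $X[a,a]$ denote the coordinates of $C_a$ in frame $a$. Then $\delta_a=0=c_a-E(a,a)$. By~\eqref{excess}, it suffices to show that
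\begin{equation}\label{step}
\delta_{j+1}\le\delta_j+6-n_j-c_j .
\end{equation}
Write $n=n_j$ and $c=c_j$. Passing from $X[a,j]$ to $X[a,j+1]$ raises the transcendence degree by exactly $6+3(n-c)$. We bound the corresponding increase for the pair $(X,X')$.

If $c\le3$, then $g_j$ contributes at most $6$. Given $g_j$, the measurements of $C_j$ in frame $j+1$ are known, so $g_j'$ contributes at most $6-2c$ by Lemma~\ref{lem:rank}. If $c=4$, Lemma~\ref{lem:four} gives the same total $12-2c$. Each of the $n-c$ new features contributes at most $2$, by Lemma~\ref{lem:one}. Subtracting $6+3(n-c)$ gives~\eqref{step}.

The case $c\ge5$ cannot occur. In that case either $j=a$ and $\delta_j=0$, or by induction
\[
\delta_j\le c_j-E(a,j)=6-n_{j-1}-E(a,j-1)\le1,
\]
since $n_{j-1}\ge c$. Lemmas~\ref{lem:one} and~\ref{lem:four} would then give $\delta_{j+1}\le\delta_j-2<0$.

For the improvement, let $j=k-1$ and pick $i\in C_k$. The point $\bm q'_{ik}$ is algebraic over $\Q(\bm q_{ik})$. If $i\in C_j$, then $g_j'$ contributes at most $5-2c$, by Lemma~\ref{lem:rank}(i). Otherwise $(g_j,\bm q_{ik})$ contributes at most $9$, then $g'_j$ contributes at most $4-2c$ by Lemma~\ref{lem:rank}(ii), and $n-c-1$ new features remain. In both cases the total is at most $11-2c+2(n-c)$, one less than before.
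\end{proof}

We shall use two identities. For $a\le k\le b$,
\begin{equation}\label{split}
E(a,b)=E(a,k)+E(k,b)-c_k .
\end{equation}
For $a<b$,
\begin{equation}\label{T}
\begin{gathered}
E(a,b)=T(a,b)+c_a+c_b-2,\\
T(a,b)=\sum_{a\le j<b}(n_j-4)+\sum_{a<j<b}(c_j-2).
\end{gathered}
\end{equation}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

If $E(a,b)<0$, the window system has fewer equations than unknowns. At a generic point its Jacobian has locally constant rank, so its solutions form a manifold of positive dimension. Pasting them into $X$ gives a continuum of solutions.

For the converse we prove a slightly stronger statement, which Appendix~\ref{app:assoc} needs. Finiteness of the solution set follows from it, since a rational map of full rank is generically finite.

\begin{lemma}\label{lem:local}
Suppose that all excesses are nonnegative and all $n_j\ge4$, except that one gap may have $n_j=3$. Then the Jacobian of the data has rank $D$ at every generic $X$.
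\end{lemma}

\begin{proof}
Suppose the rank is $D-f$ with $f\ge1$. The solutions near $X$ form a connected analytic manifold of dimension $f$. Choose $X'$ on it such that every polynomial over $\Q(X)$ vanishing at $X'$ vanishes on the whole manifold. This excludes only a null set.

Then $\td(X'\,|\,X)\ge f$, while the data have transcendence degree $D-f$. So $X'$ is generic. Each $g_j'$ either equals $g_j$ or has an entry transcendental over $\Q(X)$. By~\eqref{tri}, the second alternative occurs for some gap.

Let $[a,b]$ be the window of a maximal run of bad gaps. Lemma~\ref{lem:count} applies in both directions of time, and each transcendence degree that it bounds is at least one. Hence
\begin{align*}
E(a,k)&\le c_k-1\qquad(a<k\le b),\\
E(k,b)&\le c_k-1\qquad(a\le k<b).
\end{align*}
Since excesses are nonnegative, $c_a,c_b\ge1$, and~\eqref{split} gives $c_k\ge2$ for $a<k<b$. Put $T=T(a,b)$. All its terms are nonnegative, except possibly one equal to $-1$. By~\eqref{T},
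\[
T+c_a\le1,\qquad T+c_b\le1 .
\]
The first bound improves to $0$ if $c_{b-1}\le2$, and the second does if $c_{a+1}\le2$.

If $T=-1$, then $c_j\le2$ throughout the window. Both improvements apply, so $c_a=c_b=1$ and $E(a,b)=-1$, which is excluded.

So $T=0$ and $c_a=c_b=1$. Neither improvement can hold, so $c_{a+1},c_{b-1}\ge3$. This forces $b=a+2$, $c_{a+1}=3$ and $\{n_a,n_{a+1}\}=\{3,4\}$. By reversing time, assume $n_a=4$. Gap $a-1$ has $g'=g$, so Lemma~\ref{lem:exc} applies to gap $a$, with $s$ the coordinates of $C_{a+1}$.

Let $r=\td(X[a+1,b]\,|\,s,s')$, so that $r\le6$. Lemma~\ref{lem:count}, run backward from $b$, gives $\td(s'\,|\,X[a+1,b])\le2$. Hence $\rho+r\le6+2$. The motion $g_a'$ is algebraic over $\Q(X,s')$ but not over $\Q(X)$, so $s'$ is not algebraic over $\Q(X)$. Therefore
\[
15+1\le\td(X[a,b],s'\,|\,s)\le\rho+\ell+r .
\]
Together with $\ell\le8$, these bounds give $\ell=8$ and $\rho\ge2$, contradicting Lemma~\ref{lem:exc}.
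\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:suff}

Let $X$ be generic and let $X'$ be any solution. By Lemma~\ref{lem:local} the data have transcendence degree $D$, so $X'$ is generic too.

Suppose all gaps are good. Each gap then agrees with either $X$ or $\bar X$. Adjacent gaps make the same choice, because they share a feature of nonzero elevation. So $X'\in\{X,\bar X\}$.

Otherwise, let $[a,b]$ be the window of a maximal run of bad gaps. If $b=m$, Lemma~\ref{lem:count} gives $E(a,m)\le c_m=0$, contrary to the track condition. The case $a=1$ is symmetric. So $1<a<b<m$, and $c_j\ge1$ throughout the window.

\emph{Step 1: shorten the window.} Let $k$ be the first frame in $(a,b]$ with $c_k=1$, or $k=b$ if there is none. We claim that frame $k$ is anchored. This is clear if $k=b$. If $k<b$, let $C_k=\{i\}$. Since $E(a,k),E(k,b)\ge1$, Lemma~\ref{lem:count} in both directions shows that $\bm q_{ik}'$ is algebraic over $\Q(X[a,k])$ and also over $\Q(X[k,b])$. These fields are algebraically independent over $\Q(\bm q_{ik})$, because the two windows share only feature $i$. Hence $\bm q'_{ik}$ is algebraic over $\Q(\bm q_{ik})$.

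\emph{Step 2: count from both ends.} Every term of $T=T(a,k)$ is nonnegative. Lemma~\ref{lem:count}, applied in both directions on $[a,k]$, and~\eqref{T} give
\[
T+c_a\le2,\qquad T+c_k\le2 .
\]
The first bound improves to $1$ if $c_{k-1}\le2$, and the second does if $c_{a+1}\le2$.

If $c_a=2$, then $T=0$, so $c_{k-1}=2$, and the improved bound is violated. The case $c_k=2$ is symmetric. Hence $c_a=c_k=1$, and $T=E(a,k)\ge1$ gives $T=1$. Neither improvement can hold, so $c_{a+1},c_{k-1}\ge3$. The only remaining possibility is
\[
k=a+2,\qquad c_{a+1}=3,\qquad n_a=n_{a+1}=4 .
\]

\emph{Step 3: the exceptional window.} Gap $a-1$ is good. After replacing $X'$ by its mirror image if necessary, the feature of $C_a$ has $\bm q'=\bm q$ in frame $a$. So Lemma~\ref{lem:exc} applies to gap $a$, with $s$ the coordinates of $C_{a+1}$.

Let $r=\td(X[a+1,k]\,|\,s,s')$. Lemmas~\ref{lem:rank} and~\ref{lem:one} give $r\le8$. Lemma~\ref{lem:count}, run backward from $k$, gives $\td(s'\,|\,X[a+1,k])\le1$, so $\rho+r\le9+1$. Finally,
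\[
18=\td(X[a,k]\,|\,s)\le\rho+\ell+r .
\]
Together with $\ell\le8$, these bounds give $\ell=8$ and $\rho\ge2$. This contradicts Lemma~\ref{lem:exc}, so there is no bad gap.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:nec}

By~\eqref{tri}, a generic configuration is determined by its trajectory and its data. It therefore suffices to find admissible solutions other than $X$ and $\bar X$.

\subsection{Reflections and Continuous Families}

Suppose $n_j\le3$. Let $H$ be the reflection in a plane that contains the features of $F_j$, in the coordinates of frame $j$. For generic $X$ this plane can be chosen different from the zero-elevation planes of frames $j$ and $j+1$. Keep frames $1,\dots,j$, mirror all later coordinates and motions, and replace $g_j$ by $Hg_j\bm Z$. This is an admissible solution, and its motion in gap $j$ is neither $g_j$ nor $\bm Zg_j\bm Z$.

If $c_j=0$ for some $1<j<m$, mirror $X[j,m]$ and keep $X[1,j]$. If some excess is negative, use the continuum of Appendix~\ref{app:local}, whose members near $X$ are admissible. In all these cases almost every admissible $X$ is ambiguous.

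\subsection{A Window with Zero Excess}

In the remaining case, all $n_j\ge4$, all interior $c_j\ge1$, and all excesses are nonnegative. Some window with $a<b$ has $E(a,b)=0$, and we choose a shortest one. Its window system is square.

Let $X^\circ$ be an admissible configuration whose motions are all planar, and which is generic subject to this. Such configurations exist for every $\Omega$, with all motions near the identity. We show below that the window system has a nonsingular Jacobian at $X^\circ$.

Granting this, note that
\[
K-c_a-c_b=2\sum_{a\le j<b}n_j-6(b-a)>0 .
\]
So some feature of the window belongs to neither $C_a$ nor $C_b$, and its whole track lies in $[a,b]$. Negate its elevations to obtain $X^1$. This is an admissible configuration, because planar motions commute with $\bm Z$. It has the same data and boundary elevations as $X^\circ$.

By the inverse function theorem, the window system of every $X$ near $X^1$ has a solution near $X^\circ[a,b]$. Pasting it into $X$ gives an admissible solution. Compared with $X$, the chosen feature has elevations of the opposite sign and the other features have elevations of the same sign. So this solution is neither $X$ nor $\bar X$, and an open set of configurations is ambiguous.

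\subsection{Nonsingularity under Planar Motion}

\emph{One feature.} Place one sonar at the origin and another at the horizontal position $\bm t\in\mathbb R^2$. For a feature at $(\bm p,z)$, the tangent of its arc in the second sonar is $(-z\bm w_{\bm t},1)$, where
\[
\bm w_{\bm t}=\bm w_{\bm t}(\bm p)=(\bm p-\bm t)/\|\bm p-\bm t\|^2 .
\]
A twist of that sonar has velocity field $(\bm\xi(\bm p)-z\nabla\alpha,\ \alpha(\bm p))$, with $\bm\xi$ a rigid velocity field in the plane and $\alpha$ affine. If the first sonar's measurement is stationary, the feature has velocity $(\mu/z)(-z\bm w_{\bm0},1)$ for some $\mu$. The second measurement is then stationary exactly when
\begin{equation}\label{planar}
\bm\xi+z(\alpha\bm w_{\bm t}-\nabla\alpha)=\mu(\bm w_{\bm t}-\bm w_{\bm0}).
\end{equation}
So a feature imposes one linear equation on the twist, and the twist determines the velocity of the feature.

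No nonzero twist satisfies this equation for all features. If it did, the fields $\bm\xi$, $\alpha\bm w_{\bm t}-\nabla\alpha$ and $\alpha\bm w_{\bm0}-\nabla\alpha$ would be everywhere parallel to $\bm w_{\bm t}-\bm w_{\bm0}$. The latter takes every limiting direction at $\bm p=\bm0$ and at $\bm p=\bm t$, so a parallel field that is continuous at one of these points vanishes there. Thus $\bm\xi(\bm0)=\bm\xi(\bm t)=\bm0$, which gives $\bm\xi\equiv\bm0$, and
\[
\nabla\alpha=-\alpha(\bm0)\bm t/\|\bm t\|^2=\alpha(\bm t)\bm t/\|\bm t\|^2 .
\]
Combined with $\alpha(\bm t)-\alpha(\bm0)=\nabla\alpha\cdot\bm t$, this gives $\alpha\equiv0$. Consequently, \emph{a new generic feature lowers the dimension of any nonzero space of twists by one}.

\emph{Shape of the window.} Minimality and~\eqref{split} give $c_k\ge2$ for $a<k<b$. By~\eqref{T}, $T(a,b)+c_a+c_b=2$, and all terms are nonnegative. Reverse time if necessary so that $c_b\le c_a$. Then $c_b\le1$, and $E(a,k)\le c_k$ for every $k$ in the window.

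If some interior $c_k=4$, then $c_a=c_b=0$ and all other terms of $T(a,b)$ vanish. Minimality then forces $b=a+2$, so the video consists of four features in three frames. We treat this case last, and otherwise have $c_j\le3$ throughout.

\emph{Induction.} Let $W_k$ be the space of tangent vectors at $X^\circ[a,k]$ that preserve the measurements and fix $C_a$ in frame $a$. Thus $W_a=0$.

An element of $W_j$ that fixes $C_j$ in frame $j$, for $a<j<b$, is zero. Indeed, two fixed features impose four independent conditions on the twist of gap $j-1$, by Lemma~\ref{lem:rank}. Two further features of that gap make the twist zero. Then all features of the gap are at rest, and the argument repeats backward.

Now consider pairs consisting of an element of $W_j$ and a twist of gap $j$ that preserve the measurements of $C_j$ in frame $j+1$. By Lemma~\ref{lem:rank}, they form a space of dimension $\dim W_j+6-2c_j$. A pair with zero twist fixes $C_j$ and is therefore zero. So this is a space of twists, and the $n_j-c_j$ new features give
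\[
\dim W_{j+1}=\max(0,\ \dim W_j+6-n_j-c_j).
\]
By induction, $\dim W_k=c_k-E(a,k)$, so $\dim W_b=c_b$. If $c_b=0$ we are done.

If $c_b=1$, then $c_a=1$ and $T(a,b)=0$, so $c_{b-1}\le2$. In the last gap, impose the conditions on the feature of $C_b$, including its fixed elevation, before those on the other new features. By Lemma~\ref{lem:rank}(i) or (ii), the dimension drops by one more, to zero.

\emph{Four features in three frames.} Put the middle sonar at the origin. Writing~\eqref{planar} for both other sonars gives 16 linear equations in two twists and $\mu_1,\dots,\mu_4$. Their determinant is a polynomial in the heights. It suffices to show that it is nonzero at $z_1=z_2=0$, $z_3=z_4=1$.

For features 1 and 2, the identity $(\bm\xi(\bm p_1)-\bm\xi(\bm p_2))\cdot(\bm p_1-\bm p_2)=0$ gives $\mu_1A_1(\bm t)=\mu_2A_2(\bm t)$, where
\[
A_i(\bm t)=(\bm w_{\bm t}(\bm p_i)-\bm w_{\bm0}(\bm p_i))\cdot(\bm p_1-\bm p_2).
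\]
The functions $A_1$ and $A_2$ have different poles, so they are linearly independent. Two generic values of $\bm t$ force $\mu_1=\mu_2=0$, and then $\bm\xi\equiv\bm0$ for both sonars.

For $i=3,4$, the product of~\eqref{planar} with $\bm p_i-\bm t$ gives $\alpha(\bm t)=\mu_i\bm w_{\bm0}(\bm p_i)\cdot\bm t$. Two independent values of $\bm t$ force $\mu_3\bm w_{\bm0}(\bm p_3)=\mu_4\bm w_{\bm0}(\bm p_4)$, so $\mu_3=\mu_4=0$. Finally, $\nabla\alpha=\alpha(\bm p_i)\bm w_{\bm t}(\bm p_i)$ for two independent vectors $\bm w_{\bm t}(\bm p_i)$, so $\alpha\equiv0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:assoc}}\label{app:assoc}

For a pattern $P$, in which we now allow one-frame tracks, let $V(P)$ be the Zariski closure of its possible data. This is an irreducible variety over $\Q$. Let $P$ be the reported pattern, so that $\dim V(P)=D$. Let $\tilde P$ be the true pattern, obtained from $P$ by cutting tracks.

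If generic data of $\tilde P$ had a solution with pattern $P$, then $V(\tilde P)\subseteq V(P)$. Let $P_1$ be obtained from $P$ by making just one of the cuts, say in gap $j$. Since $V(P_1)\subseteq V(\tilde P)$, it suffices to prove $\dim V(P_1)>D$.

Let $e\in\{0,1,2\}$ of the two pieces have at least two frames. Delete the other pieces to obtain $P_2$. Then add $e$ new tracks $\{j,j+1\}$ to obtain $P_3$. Compared with $P$, the count $n_j$ changes by $e-1$, and $e$ of the counts $c_j,c_{j+1}$ drop by one. Every excess drops by at most one, and $E(1,1)$ and $E(m,m)$ remain zero. So Lemma~\ref{lem:local} applies to $P_3$, which has $N+2e-1$ features, and $\dim V(P_3)=D+6e-3$.

Each added track supplies four measurements, so $\dim V(P_2)\ge D+2e-3$. Each deleted piece supplies two free measurements. Hence
\[
\dim V(P_1)=\dim V(P_2)+2(2-e)\ge D+1 .
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

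Let $X$ be generic and admissible, and let $\bm r_0$ be the residual vector formed from its noise-free data. At a zero of $\bm r_0$, the two point sets of each gap are congruent. Negating the elevations of suitable frames makes all these congruences proper, which yields a solution. By Theorem~\ref{thm:main}(a), the zeros are exactly the true elevations with one arbitrary sign per frame.

The differential of $\bm r_0$ is injective at each zero. By symmetry it suffices to check this at the true elevations. Each $F_j$ is non-coplanar, so velocities that preserve all its mutual distances to first order come from a twist. A vector in the kernel therefore extends to a tangent vector at $X$ that preserves the data. It vanishes by Theorem~\ref{thm:local}.

By compactness, $\|\bm r_0(\bm\phi)\|$ is at least a positive constant times the distance from $\bm\phi$ to the set of zeros. Moreover $\bm r-\bm r_0=O_p(\sigma)$ uniformly in $\bm\phi$, and some grid point lies within $O(\sigma)$ of the true elevations. So the grid minimizer lies within $O_p(\sigma)$ of a zero.

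The least-squares isometry depends smoothly on non-coplanar point sets that are nearly congruent. Step 2 thus returns a configuration within $O_p(\sigma)$ of $X$ or $\bar X$. The two cases are symmetric, so consider the first. Write the weighted noise as $\sigma\bm\varepsilon$, with $\bm\varepsilon$ standard normal. Since $\bm J$ has full column rank, a Taylor expansion of the GN step gives
\[
\hat X-X=\sigma(\bm J^\top\bm J)^{-1}\bm J^\top\bm\varepsilon+O_p(\sigma^2),
\]
which proves the theorem.\hfill$\square$

\end{document}
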